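\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\llog}{\ell_{\log}}
\newcommand{\Mlin}{M_{\mathrm{lin}}}
\newcommand{\Mfl}{M_{\mathrm{floor}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\title{Fast Rates for Pooling Strategic Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling $n$ forecasts by exponential weights has regret $O(\log n)$ under any exp-concave loss, but the known guarantees for forecasters who compete for weight grow like $\sqrt T$.
Freeman et al.~\cite{freeman} asked whether an incentive-compatible algorithm can do better.
For the myopic forecasters of their model, we give a strictly truthful mechanism with regret $O(\log n)$.
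For forecasters who maximize their total weight, we prove that every truthful mechanism has regret $\Omega(\sqrt{T\log n})$, even if one forecaster knows the true probabilities.
We then get around this bound using undominated strategies, following Frongillo et al.~\cite{frongillo}.
A small change to Bayesian averaging has logarithmic regret: on every outcome sequence for the log loss, and in expectation for every bounded exp-concave proper loss when some forecaster is correct.
These last guarantees allow arbitrarily correlated beliefs.
\end{abstract}

\section{Introduction}

A standard way to combine forecasts is to average them, giving more weight to forecasters with better records.
For exp-concave losses, which include the quadratic and logarithmic losses, this works remarkably well.
With exponential weights, the pooled forecast trails the best of $n$ forecasters by only $O(\log n)$ in total loss, however many rounds $T$ are played~\cite{vovk,kivinen}.
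This is called a \emph{fast rate}, in contrast with the $\Theta(\sqrt{T\log n})$ rate for general bounded losses.
When weight brings pay or reputation, however, forecasters may choose their reports to gain weight.
A guarantee relative to the best \emph{reports} then says little about the best \emph{beliefs}.

Building on Roughgarden and Schrijvers~\cite{roughgarden}, Freeman et al.~\cite{freeman} give an algorithm that is truthful for \emph{myopic} forecasters, who care only about their next weight.
Its regret is $O(\sqrt{T\log n})$, and they ask whether an incentive-compatible algorithm can improve on this for bounded exp-concave proper losses.
Later work treats forward-looking forecasters who believe the events to be independent.
Frongillo et al.~\cite{frongillo} obtain regret $O(\sqrt{T\log n})$ in undominated strategies, and Komiyama et al.~\cite{komiyama} obtain $O(\sqrt{Tn}\log T)$ with exact truthfulness.
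To our knowledge, no fast rate was known in any of these models.

We first settle the question of Freeman et al.\ as they posed it.
For every bounded $\alpha$-exp-concave strictly proper loss, we give a mechanism that is strictly truthful for myopic forecasters and has regret at most $6\ln(n)/\alpha$ (\S~\ref{sec:myopic}).
For forward-looking forecasters the answer reverses.
Any mechanism that is truthful for forecasters who maximize their total weight has regret $\Omega(\sqrt{T\log n})$, whatever the curvature of the loss (\S~\ref{sec:lower}).
This holds even if one of the forecasters knows the true probabilities.

Fast rates return once we relax truthfulness (\S~\ref{sec:approx}).
Here we use the central idea of Frongillo et al.~\cite{frongillo}: if the marginal value of a unit of score does not vary much, then strategies far from one's beliefs are strictly dominated.
They bound this variation from one round to the next, which forces a small learning rate.
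We keep the learning rate equal to $1$ and ask only that the marginal value stay within a polynomial factor over the \emph{entire} game.
Individual reports can then be far from truthful.
Nevertheless, on every outcome sequence, the total log loss of an undominated strategy exceeds that of the forecaster's beliefs by only a logarithmic amount.
The result is logarithmic regret for the log loss on every sequence.
The same mechanism has logarithmic expected regret for all bounded exp-concave proper losses when some forecaster is correct, which is the situation of our lower bound.

This argument also needs no assumption on how the events are related.
Forecasters may hold any joint belief and update it as outcomes arrive.
By comparison, the forward-looking guarantees of~\cite{frongillo,komiyama} assume independence, and the extension to correlated competitions in~\cite{correlated} allows each event to be strongly correlated with only a bounded number of others.

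Exact truthfulness thus costs only a constant factor when forecasters are myopic.
When they are patient, it costs an exponential increase in regret over what undominated strategies allow.

\section{Model and Preliminaries}
\label{sec:model}

There are $n\ge2$ forecasters and $T$ rounds, with outcomes $y_t\in\{0,1\}$.
We identify a probability $r\in[0,1]$ with the distribution $r(1)=r$, $r(0)=1-r$.
On round $t$, forecaster $i$ has a belief $p_{it}\in[0,1]$ and makes a report $r_{it}\in[0,1]$.
The belief may be any function of $y_1,\dots,y_{t-1}$, so that $P_i(\vec y)=\prod_t p_{it}(y_t)$ is an arbitrary distribution on $\{0,1\}^T$.
Beliefs are \emph{independent} if each $p_{it}$ is a constant.

\subsection{Mechanisms and regret}

A loss is a function $\ell:[0,1]\times\{0,1\}\to[0,\infty]$, finite for reports in $(0,1)$.
All of our losses are convex in the report and \emph{strictly proper}, meaning that
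\[
  D(p,q):=\E_{y\sim p}\left[\ell(q,y)-\ell(p,y)\right]>0\qquad\text{for all }q\ne p .
\]
A loss is \emph{bounded} if it takes values in $[0,1]$.

\begin{definition}
A \textbf{mechanism} $M$ assigns weights $\pi^t\in\Delta_n$ for $t=1,\dots,T+1$, each a measurable function of the reports and outcomes before round $t$.
Its forecast on round $t$ is $\bar r_t=\sum_i\pi^t_ir_{it}$, and its \textbf{regret} is
\[
  \Reg(M)=\sum_{t=1}^T\ell(\bar r_t,y_t)-\min_i\sum_{t=1}^T\ell(p_{it},y_t).
\]
\end{definition}

The benchmark is the best forecaster's beliefs.
Pooling is essential for fast rates: a mechanism that instead samples one forecaster from $\pi^t$ has regret $\Omega(\sqrt T)$ even without incentives~\cite{cesabook}.

\subsection{Truthfulness and undominated strategies}

\begin{definition}
\label{def:truthful}
Consider any forecaster $i$, round $t$, history before $t$, and fixed reports of the other forecasters on rounds $t,\dots,T$.
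\begin{itemize}
\item[(i)] $M$ is \textbf{strictly truthful for myopic forecasters} if, for every $p_{it}$, the report $r_{it}=p_{it}$ uniquely maximizes $\E_{y_t\sim p_{it}}\pi_i^{t+1}$.
\item[(ii)] $M$ is \textbf{truthful for total weight} if, for all independent beliefs $(p_{it},\dots,p_{iT})$, reporting them maximizes the expectation of $\sum_{s=1}^{T+1}\pi_i^s$ under those beliefs, among all $(r_{it},\dots,r_{iT})$.
\end{itemize}
\end{definition}

Part (i) is the strict form of incentive compatibility in~\cite{freeman}.
Part (ii) is implied by the forward-looking notions of~\cite{freeman,komiyama}, which require truthfulness for each future round separately.

For mechanisms that are not truthful, we need to describe the game.
A \emph{strategy} for $i$ specifies each $r_{it}$ as a function of $y_1,\dots,y_{t-1}$.
As in~\cite{frongillo}, and as with the non-responsive strategies of Collina et al.~\cite{collina}, forecasters do not react to each other's reports.
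One may think of the reports and weights as confidential until the end.
A strategy induces a distribution $Q_i(\vec y)=\prod_t r_{it}(y_t)$.
Every distribution on $\{0,1\}^T$ arises this way, by taking conditional probabilities.

\begin{definition}
Forecaster $i$'s \textbf{utility} is $U_i=\E_{\vec y\sim P_i}\sum_{t=1}^{T+1}c_i^t\pi_i^t$, for private constants $c_i^t\ge0$ that sum to $1$.
She is \textbf{$K$-patient} if $c_i^{T+1}\ge1/K$.
A strategy is \textbf{strictly dominated} if some other strategy gives strictly higher utility against all strategies of the other forecasters, and is \textbf{undominated} otherwise.
\end{definition}

A forecaster who maximizes total weight is $(T+1)$-patient.
One who cares only about a final prize, awarded according to $\pi^{T+1}$, is $1$-patient.

\subsection{Exp-concave losses}

A loss is \emph{$\alpha$-exp-concave} if $r\mapsto e^{-\alpha\ell(r,y)}$ is concave for each $y$.
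Decreasing $\alpha$ preserves this property, so we take $\alpha\in(0,1]$.
The quadratic loss $(r-y)^2$ has $\alpha=1/2$, and the log loss $\llog(r,y)=-\ln r(y)$ has $\alpha=1$.
We will use the following known facts (see~\cite{vanerven12,vanerven15}), whose short proof we include.

\begin{lemma}
\label{lem:central}
Let $\ell$ be bounded and $\alpha$-exp-concave. For all $p,q\in[0,1]$,
\[
  \text{(i)}\quad\E_{y\sim q}e^{\alpha(\ell(q,y)-\ell(p,y))}\le1,
  \qquad\qquad
  \text{(ii)}\quad D(p,q)\le\KL(p\|q)/\alpha .
\]
\end{lemma}
\begin{proof}
Let $a(y)=e^{\alpha(\ell(q,y)-\ell(p,y))}$ and $q_\lambda=(1-\lambda)q+\lambda p$.
Exp-concavity gives $\ln(1-\lambda+\lambda a(y))\le\alpha(\ell(q,y)-\ell(q_\lambda,y))$.
By properness, the right side has nonpositive mean under $q$.
Dividing by $\lambda$ and letting $\lambda\to0$ gives (i).
For (ii), we may assume the divergence is finite.
Then Jensen's inequality gives
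$\alpha D(p,q)-\KL(p\|q)=\E_{y\sim p}\ln\frac{a(y)q(y)}{p(y)}\le\ln\E_{y\sim q}a(y)\le0$.
\end{proof}

\subsection{The exponential weights baseline}

Exponential weights with learning rate $\eta$ sets
\begin{equation}
\label{eq:hedge}
  w_i^t\;\propto\;\exp\Big(-\eta\sum_{s<t}\ell(r_{is},y_s)\Big).
\end{equation}
With honest forecasters, $\pi^t=w^t$ and $\eta=\alpha$ give regret at most $\ln(n)/\alpha$.
For the log loss and $\eta=1$, this is Bayesian averaging, and the forecasts satisfy $\prod_t\bar r_t(y_t)=\frac1n\sum_iQ_i(\vec y)$.
With strategic forecasters it can fail completely.

\begin{prop}
\label{prop:bayes}
Under the log loss, Bayesian averaging can have regret at least $T\ln(6/5)$ with two $1$-patient forecasters who play undominated strategies.
\end{prop}
\begin{proof}
Let $u=2^{-T}$.
Against a rival who always reports $1/2$, a forecaster with belief $P$ maximizes the concave function $\sum_{\vec y}P(\vec y)\,Q(\vec y)/(Q(\vec y)+u)$ over distributions $Q$.
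The first-order conditions give $Q=\max\{aH-u,0\}$, where $H$ is the distribution proportional to $\sqrt P$.
The constant satisfies $a\le2$, since $1=\sum_{\vec y} Q(\vec y)\ge a-1$.
Being a best response, this strategy is undominated.

Let Alice believe $0.9$ and Bob believe $0.5$ on every round, and let both play as above.
Then Bob always reports $1/2$, while Alice's $H$ makes the outcomes independent with mean $3/4$.
On the all-ones sequence, $\prod_t\bar r_t(y_t)=\frac12\max\{aH(\vec y),u\}\le(3/4)^T$.
Alice's belief gives this sequence probability $0.9^T$.
\end{proof}

Alice hedges because, once she is far ahead, further accuracy is worth almost nothing to her.
We will repair exactly this defect in \S~\ref{sec:approx}.

\section{Constant Regret for Myopic Forecasters}
\label{sec:myopic}

Exponential weights is nearly truthful because each weight is nearly affine in the latest loss~\cite{frongillo}.
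Replacing the update by its affine approximation gives the algorithm of Freeman et al.~\cite{freeman}, which derives from wagering mechanisms~\cite{lambert} and is a form of Prod~\cite{prod,zimmert}.
In that algorithm, the approximation errors accumulate over time.
We instead maintain the exact weights~\eqref{eq:hedge} and linearize only the most recent step.

Write $\ell_{it}=\ell(r_{it},y_t)$ and $\bar\ell_t=\sum_iw_i^t\ell_{it}$.
The mechanism $\Mlin$ takes $\eta=\alpha/6$, $\pi^1=w^1$, and
\begin{equation}
\label{eq:lin}
  \pi_i^{t+1}=w_i^t\left(1+\eta(\bar\ell_t-\ell_{it})\right).
\end{equation}
For a bounded loss these weights are positive and sum to $1$.

The linearization error is proportional to the variance $v_t=\sum_iw_i^t(\ell_{it}-\bar\ell_t)^2$, and so is the gain from pooling.
To compare the two, let $v_0=0$ and define the \emph{mix loss}
\[
  m_t^\beta(w)=-\frac1\beta\ln\sum_iw_ie^{-\beta\ell_{it}} .
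\]

\begin{lemma}
\label{lem:mix}
For every round $t$,
\[
  \text{(i)}\quad m_t^\alpha(w^t)\le m_t^\eta(w^t)-\left(\tfrac\alpha4-\eta\right)v_t,
  \qquad\quad
  \text{(ii)}\quad m_t^\alpha(\pi^t)\le m_t^\alpha(w^t)+2\eta^2v_{t-1}.
\]
\end{lemma}
\begin{proof}
For $|z|\le1$ we have $1+z+z^2/3\le e^z\le1+z+z^2$.
So for $\beta\in(0,1]$, the quantity $Z_t^\beta=\sum_iw_i^te^{\beta(\bar\ell_t-\ell_{it})}$ satisfies
\[
  1+\beta^2v_t/3\;\le\;Z_t^\beta\;\le\;1+\beta^2v_t .
\]
Since $v_t\le1/4$ and $\ln(1+x)\ge x/(1+x)$, it follows that $\beta^2v_t/4\le\ln Z_t^\beta\le\beta^2v_t$.
Part (i) now follows from $m_t^\beta(w^t)=\bar\ell_t-\frac1\beta\ln Z_t^\beta$.

Part (ii) is trivial for $t=1$.
For $t>1$, the inequality $e^z\ge1+z$ gives $w_i^t\ge\pi_i^t/Z_{t-1}^\eta$.
The total variation distance between $\pi^t$ and $w^t$ is therefore at most $1-1/Z_{t-1}^\eta\le\eta^2v_{t-1}$.
The numbers $e^{-\alpha\ell_{it}}$ lie in $[e^{-\alpha},1]$, so their means under $\pi^t$ and $w^t$ differ by at most $(1-e^{-\alpha})\eta^2v_{t-1}$.
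The logarithms of these means then differ by at most $(e^\alpha-1)\eta^2v_{t-1}\le2\alpha\eta^2v_{t-1}$.
\end{proof}

\begin{theorem}
\label{thm:myopic}
For any bounded $\alpha$-exp-concave loss, $\Mlin$ is strictly truthful for myopic forecasters.
Under truthful reports, $\Reg(\Mlin)\le6\ln(n)/\alpha$ for all beliefs and outcomes.
\end{theorem}
\begin{proof}
Expanding~\eqref{eq:lin},
\[
  \pi_i^{t+1}=w_i^t\Big(1+\eta\sum_{j\ne i}w_j^t\ell_{jt}\Big)-\eta\,w_i^t(1-w_i^t)\,\ell(r_{it},y_t).
\]
The vector $w^t$ does not depend on round $t$, and $0<w_i^t<1$.
Strict truthfulness thus follows from strict properness.

Exp-concavity gives $\ell(\bar r_t,y_t)\le m_t^\alpha(\pi^t)$.
By Lemma~\ref{lem:mix},
\[
  \sum_t\ell(\bar r_t,y_t)\le\sum_tm_t^\eta(w^t)+\left(2\eta^2+\eta-\tfrac\alpha4\right)\sum_tv_t .
\]
The coefficient is at most $\alpha(\frac1{18}+\frac16-\frac14)<0$.
Finally, the mix losses telescope:
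\[
  \sum_tm_t^\eta(w^t)=-\frac1\eta\ln\Big(\frac1n\sum_ie^{-\eta\sum_t\ell_{it}}\Big)\le\min_i\sum_t\ell_{it}+\frac{\ln n}\eta. \qedhere
\]
\end{proof}

For the quadratic loss the bound is $12\ln n$, and $\Omega(\log n)$ is unavoidable even with honest forecasters~\cite{cesabook}.
The mechanism does rely on myopia, since $\pi^{t+2}$ is not affine in the losses of round $t$.
We show next that no mechanism can remove this limitation.

\section{A Lower Bound for Forward-Looking Truthfulness}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
For every convex strictly proper loss $\ell$ there is a constant $c_\ell>0$ such that the following holds.
Let $n\ge2$ and $T\ge20$, and let $M$ be truthful for total weight.
Then there are independent beliefs in $[\frac12,\frac34]$ and a forecaster $j$ such that, under truthful reports,
\[
  \E_{\vec y\sim P_j}\Reg(M)\;\ge\;c_\ell\min\left\{T,\sqrt{T\ln n}\right\}.
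\]
\end{theorem}

For bounded losses and fixed $n$, this is tight up to a factor of $\log T$.
Indeed, by convexity, the bound of Komiyama et al.~\cite{komiyama} still holds when their selection probabilities are used as pooling weights.

\paragraph{Overview.}
Everyone reports $1/2$, except that one forecaster has real information on roughly a $1/\sqrt T$ fraction of the rounds.
An unconstrained algorithm would find her quickly, because the remaining rounds add no noise to the comparison.
A truthful mechanism cannot take advantage of this.
We show that it must reward the constant report $1/2$ exactly as it rewards a certain noisy, miscalibrated forecaster.
Against that noise, the informative rounds are too rare to detect.

\subsection{Two forecasters that no truthful mechanism can separate}

We define three distributions over a report and an outcome $(r,y)$.
\begin{itemize}
\item Under $\mu$, $r=1/2$ and $y$ is a fair coin.
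\item Under $\nu$, $r$ is uniform on $[\frac12,\frac34]$ and $\Pr[y=1\mid r]=2r-\frac34$.
\item Under $\kappa$, $r$ is uniform on $[\frac58,\frac34]$ and $\Pr[y=1\mid r]=r$.
\end{itemize}
Call a bounded measurable function $f(r,y)$ a \emph{proper score} if, for every $p$, the report $r=p$ maximizes $\E_{y\sim p}f(r,y)$.

\begin{lemma}
\label{lem:equiv}
Every proper score $f$ satisfies $\E_\nu f=\E_\mu f$.
\end{lemma}
\begin{proof}
We use Savage's representation~\cite{savage}.
The function $G(p)=\E_{y\sim p}f(p,y)$ is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz.
The slope $G'(r):=f(r,1)-f(r,0)$ is a subgradient at $r$, and hence is the derivative of $G$ almost everywhere.
Moreover, $f(r,y)=G(r)+(y-r)G'(r)$.
Under $\nu$, the conditional mean of $y-r$ is $r-\frac34$, so
\[
  \E_\nu f=4\int_{1/2}^{3/4}\Big(G(r)+\left(r-\tfrac34\right)G'(r)\Big)dr
  =4\Big[\left(r-\tfrac34\right)G(r)\Big]_{1/2}^{3/4}=G\left(\tfrac12\right)=\E_\mu f. \qedhere
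\]
\end{proof}

Now fix a forecaster $j$, and let all others report $1/2$ on every round.
Write $x_t=(r_{jt},y_t)$ and
\[
  F(x_1,\dots,x_T)=\frac1{T+1}\sum_{t=1}^{T+1}\pi_j^t\in[0,1].
\]
For $\epsilon\in[0,1]$, let $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\kappa$ and $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\kappa$.

\begin{lemma}
\label{lem:hybrid}
If $M$ is truthful for total weight, then $\E_{\mu_\epsilon^T}F=\E_{\nu_\epsilon^T}F$ for every $\epsilon\in[0,1]$.
\end{lemma}
\begin{proof}
Fix $t$ and any $x_1,\dots,x_{t-1}$.
Let $f(x_t)$ be the mean of $F$ when $x_{t+1},\dots,x_T$ are drawn independently from $\mu_\epsilon$.
We claim that $f$ is a proper score.

Condition on the later reports, and call them $p_{t+1},\dots,p_T$.
Both $\mu$ and $\kappa$ have $\Pr[y=1\mid r]=r$, so the later outcomes are independent with exactly these means.
Apply Definition~\ref{def:truthful}(ii) to the beliefs $(p,p_{t+1},\dots,p_T)$ and the deviation $(r,p_{t+1},\dots,p_T)$.
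Averaging the resulting inequality over $p_{t+1},\dots,p_T$ gives $\E_{y\sim p}f(p,y)\ge\E_{y\sim p}f(r,y)$, as claimed.

By Lemma~\ref{lem:equiv}, $\E_{\mu_\epsilon}f=\E_{\nu_\epsilon}f$.
Averaging over $x_1,\dots,x_{t-1}\sim\nu_\epsilon$, we find that $F$ has the same mean under $\nu_\epsilon^{t-1}\times\mu_\epsilon^{T-t+1}$ as under $\nu_\epsilon^t\times\mu_\epsilon^{T-t}$.
Chaining these equalities over $t=1,\dots,T$ completes the proof.
\end{proof}

\subsection{Regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under $\mu^T$, everyone reports $1/2$ and the outcomes are fair coins, whichever $j$ we fixed.
Since the weights sum to $1$, we can choose $j$ with $\E_{\mu^T}F\le1/n$.
Lemma~\ref{lem:hybrid} with $\epsilon=0$ then gives $\E_{\nu^T}F^2\le\E_{\nu^T}F\le1/n$.

Let $h=d\kappa/d\nu$.
It vanishes for $r<\frac58$.
For $r\in[\frac58,\frac34]$,
\[
  h(r,1)=\frac{2r}{2r-3/4}\le\frac52,\qquad\quad h(r,0)=\frac{2(1-r)}{7/4-2r}\le2 .
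\]
Hence $\E_\nu(d\nu_\epsilon/d\nu)^2=1+\epsilon^2(\E_\nu h^2-1)\le1+2\epsilon^2$.
Set $\epsilon=\min\{1,\sqrt{\ln(n)/(4T)}\}$.
By Lemma~\ref{lem:hybrid} and the Cauchy--Schwarz inequality,
\[
  \E_{\mu_\epsilon^T}F=\E_{\nu_\epsilon^T}F\le n^{-1/2}(1+2\epsilon^2)^{T/2}\le n^{-1/2}e^{\epsilon^2T}\le n^{-1/4}\le2^{-1/4}.
\]
As $T\ge20$, the average weight $a=\frac1T\sum_{t=1}^T\E_{\mu_\epsilon^T}\pi_j^t$ is at most $\frac{21}{20}\cdot2^{-1/4}<0.9$.

Now draw the pairs $(p_{jt},y_t)$ independently from $\mu_\epsilon$, and give every other forecaster the belief $1/2$.
Conditioned on the beliefs, $\vec y\sim P_j$.
On a round drawn from $\mu$, the mechanism and $j$ make the same forecast.
On a round drawn from $\kappa$ with $p_{jt}=r$, the mechanism's expected excess loss over $j$ is $D(r,\frac12+\pi_j^t(r-\frac12))$.
The weight $\pi_j^t$ is independent of round $t$, and $D(r,\cdot)$ is convex.
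So by Jensen's inequality, with $r$ uniform on $[\frac58,\frac34]$,
\[
  \E\Reg(M)\ge\epsilon T\,\E_rD\left(r,\tfrac12+a(r-\tfrac12)\right)\ge\epsilon T\,\E_rD\left(r,r-\tfrac1{80}\right).
\]
The last step uses $(1-a)(r-\frac12)\ge\frac1{80}$, together with the fact that the convex function $D(r,\cdot)$ is minimized at $r$.
The theorem follows with $c_\ell=\frac12\E_rD(r,r-\frac1{80})>0$, by fixing a draw of the beliefs that attains at least the average regret.
\end{proof}

\section{An Approximately Truthful Mechanism: Bayes with a Floor}
\label{sec:approx}

We now give up exact truthfulness.
As in~\cite{frongillo}, we bound the marginal value of accuracy, deduce that undominated strategies are nearly as good as honest ones, and then apply the nonstrategic guarantee.

\subsection{The mechanism}

Let $X_i^t=\sum_{s<t}\llog(r_{is},y_s)\in[0,\infty]$ be the log loss of $i$'s reports before round $t$.
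Let $b_i^t\propto e^{-X_i^t}$ be the Bayesian weights, taken to be uniform if every $X_i^t$ is infinite.
With $\gamma=1/(T+1)$ and $g(x)=1/(1+x)$, where $g(\infty)=0$, the mechanism $\Mfl$ sets
\begin{equation}
\label{eq:floor}
  \pi_i^t=(1-\gamma)\,b_i^t+\frac\gamma n\Big(1+g(X_i^t)-\frac1n\sum_jg(X_j^t)\Big).
\end{equation}
These weights are nonnegative and sum to $1$.
The second term has the form of the lotteries in~\cite{lambert,witkowski}.
It carries almost no weight, but it ensures that accuracy never becomes worthless, however far ahead or behind a forecaster is.

\begin{lemma}
\label{lem:slope}
Fix $X_j^t$ for all $j\ne i$, and let $\phi(x)$ be the value of $\pi_i^t$ when $X_i^t=x$.
For $0\le x'\le x\le\infty$,
\[
  \phi(x')-\phi(x)\ge\frac\gamma{2n}\left(g(x')-g(x)\right).
\]
If $x$ is finite, then also $\phi(x')-\phi(x)\le(x-x')/4$.
\end{lemma}
\begin{proof}
Up to a constant, $\phi(x)=(1-\gamma)b(x)+\frac\gamma n(1-\frac1n)g(x)$, where $b(x)$ is $i$'s Bayesian weight.
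The function $b$ is nonincreasing on $[0,\infty]$, which gives the first claim.
On $[0,\infty)$ we have $|b'|=b(1-b)\le\frac14$ and $|g'|\le1$.
Since $\frac1n(1-\frac1n)\le\frac14$, the second claim follows.
\end{proof}

\subsection{Approximate truthfulness}

Under the log loss, choosing a strategy amounts to dividing one unit of probability among the outcome sequences, as in Kelly betting~\cite{kelly}.
If a forecaster gives some sequence far less than she believes it deserves, then improving her loss on that sequence is very cheap.
Lemma~\ref{lem:slope} makes the improvement worthwhile whatever her rivals do.
Related comparisons between likelihood ratios and marginal utilities drive the theory of market selection~\cite{sandroni,blume}.

\begin{theorem}
\label{thm:approx}
Under $\Mfl$, every $K$-patient forecaster has an undominated strategy, whatever her belief $P$.
Let $Q$ be induced by any such strategy, and let $B=Kn(T+1)$.
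Then for every $\vec y$ with $P(\vec y)>0$, the total log losses $L=-\ln Q(\vec y)$ and $L^*=-\ln P(\vec y)$ satisfy
\[
  L\le L^*+2\ln B+4\ln(1+L^*)+3 .
\]
\end{theorem}
\begin{proof}
The weights depend on her strategy only through the probabilities that $Q$ gives to prefixes of the outcome sequence.
If the others always report $1/2$, her utility is continuous in $Q$ and so attains its maximum.
A maximizer is undominated.

Now let $Q$ be undominated, and fix $\vec y$ with $P(\vec y)>0$.
For $\epsilon\in(0,1)$, consider a strategy inducing $Q_\epsilon=(1-\epsilon)Q+\epsilon\delta_{\vec y}$, where $\delta_{\vec y}$ is the point mass on $\vec y$.
Her utility is a convex combination of her weights, over all rounds and all prefixes.
Every prefix keeps at least a $1-\epsilon$ fraction of its probability.
So by Lemma~\ref{lem:slope}, none of these weights falls by more than $\frac14\ln\frac1{1-\epsilon}$.
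(A prefix of probability zero under $Q$ can only gain weight.)

Meanwhile, her final loss on $\vec y$ drops from $L$ to $L_\epsilon=-\ln Q_\epsilon(\vec y)$.
Her final weight on $\vec y$ has coefficient at least $P(\vec y)/K$ in her utility.
Using Lemma~\ref{lem:slope} and $B=Kn/\gamma$, her utility increases by at least
\[
  \psi(\epsilon)=\frac{P(\vec y)}{2B}\left(g(L_\epsilon)-g(L)\right)-\frac14\ln\frac1{1-\epsilon}.
\]
This bound does not depend on the other forecasters' strategies.
As $Q$ is undominated, $\psi(\epsilon)\le0$ for all $\epsilon$.

If $Q(\vec y)=0$, then $g(L_\epsilon)-g(L)=1/(1+\ln\frac1\epsilon)$, so $\psi(\epsilon)>0$ for small $\epsilon$.
Hence $Q(\vec y)>0$.
Then $\psi(0)=0$ and $\psi$ is differentiable at $0$, so
\[
  0\ge\psi'(0)=\frac{P(\vec y)}{2B(1+L)^2}\cdot\frac{1-Q(\vec y)}{Q(\vec y)}-\frac14 .
\]
If $Q(\vec y)\le\frac12$, this gives
\begin{equation}
\label{eq:ratio}
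  P(\vec y)\le B(1+L)^2Q(\vec y).
\end{equation}
If $Q(\vec y)>\frac12$, then~\eqref{eq:ratio} holds because $B\ge2$.

Finally, let $d=L-L^*$, which we may assume is positive.
Since $1+L\le(1+L^*)(1+d)$, taking logarithms in~\eqref{eq:ratio} gives $d\le\ln B+2\ln(1+L^*)+2\ln(1+d)$.
The result follows from $2\ln(1+d)\le\frac d2+\frac32$.
\end{proof}

\subsection{Achieving logarithmic regret}

It remains to compare the pooled forecast with the reports.
The mechanism does not need to know $K$.

\begin{theorem}
\label{thm:log}
Suppose that all forecasters are $K$-patient, hold arbitrary beliefs, and play undominated strategies under $\Mfl$.
Then for every forecaster $i$ and every $\vec y$ with $L_i^*=-\ln P_i(\vec y)$ finite,
\[
  \sum_{t=1}^T\llog(\bar r_t,y_t)-L_i^*\;\le\;3\ln n+2\ln\left(K(T+1)\right)+4\ln(1+L_i^*)+4 .
\]
\end{theorem}
\begin{proof}
Let $W_t=\sum_je^{-X_j^t}$.
Then $W_1=n$, and $W_t\ge Q_i(\vec y)>0$ by Theorem~\ref{thm:approx}.
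From~\eqref{eq:floor},
\[
  \bar r_t(y_t)\ge(1-\gamma)\sum_jb_j^t\,r_{jt}(y_t)=(1-\gamma)\frac{W_{t+1}}{W_t}.
\]
Since $(1-\gamma)^T\ge1/e$, multiplying over $t$ gives $\sum_t\llog(\bar r_t,y_t)\le1+\ln n-\ln Q_i(\vec y)$.
Now apply Theorem~\ref{thm:approx}.
\end{proof}

In particular, the regret is $O(\log(nT))$ whenever $K$ and the best forecaster's total loss are polynomial in $T$.
For stochastic outcomes, the same mechanism handles all bounded exp-concave losses at once.

\begin{corollary}
\label{cor:all}
In the setting of Theorem~\ref{thm:log}, let $\vec y$ be drawn from any distribution $\Theta$ on $\{0,1\}^T$, and let $\rho=\min_i\KL(\Theta\|P_i)$.
For every bounded $\alpha$-exp-concave loss,
\[
  \E\Reg(\Mfl)\le\frac1\alpha\Big(\rho+4\ln n+2\ln\left(K(T+1)\right)+4\ln(1+T+\rho)+4\Big).
\]
\end{corollary}
\begin{proof}
Assume $\rho$ is finite and attained by $i$.
Let $\theta_t$ be the conditional probability under $\Theta$ that $y_t=1$, and let $S\le T$ be the entropy of $\Theta$.
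Then $\E L_i^*=S+\rho$ and $\E\sum_t\llog(\bar r_t,y_t)=S+\E\sum_t\KL(\theta_t\|\bar r_t)$.
By Lemma~\ref{lem:central}(ii), Theorem~\ref{thm:log}, and Jensen's inequality,
\begin{align*}
  \alpha\E\sum_t\left(\ell(\bar r_t,y_t)-\ell(\theta_t,y_t)\right)
  &\le\E\sum_t\KL(\theta_t\|\bar r_t)\\
  &\le\rho+3\ln n+2\ln\left(K(T+1)\right)+4\ln(1+T+\rho)+4 .
\end{align*}
Next, let $A_j=\sum_t(\ell(\theta_t,y_t)-\ell(p_{jt},y_t))$.
Applying Lemma~\ref{lem:central}(i) conditionally on each round gives $\E e^{\alpha A_j}\le1$.
Therefore $\alpha\E\max_jA_j\le\ln\sum_j\E e^{\alpha A_j}\le\ln n$.
Adding the two bounds completes the proof.
\end{proof}

The instances of Theorem~\ref{thm:lower} have $K=T+1$ and $\rho=0$.
For the quadratic loss, and for the log loss, every truthful mechanism therefore has expected regret $\Omega(\sqrt{T\log n})$ on some instance where $\Mfl$ has $O(\log(nT))$, provided $T\ge\max\{20,\ln n\}$.

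\section{Discussion}

We close with the limits of these results and the questions they leave.

\paragraph{Other losses on worst-case sequences}
Theorems~\ref{thm:myopic} and~\ref{thm:lower} decide whether exact truthfulness permits fast rates for every bounded exp-concave proper loss.
In undominated strategies, our guarantee on individual sequences is specific to the log loss.
The reason is that a strategy's total log loss depends only on the probability it gives to the realized sequence.
We do not know whether the quadratic loss admits regret $o(\sqrt T)$ with patient forecasters when all of their beliefs are far from the truth.

\paragraph{Intermediate patience}
A forecaster who discounts the future at rate $1/H$ has $\ln K$ of order at least $T/H$.
Theorem~\ref{thm:log} thus gives no improvement on $\sqrt T$ when $H\le\sqrt T$.
The slower guarantee of Frongillo et al.~\cite{frongillo} covers such forecasters when beliefs are independent, along with those whose preferences change over time.
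It also tests dominance round by round, whereas we test whole strategies.
Finding the optimal regret as a function of $H$ is open.

\paragraph{The dependence on $T$}
The floor in~\eqref{eq:floor} is responsible for the $\log T$ in our bound, and Proposition~\ref{prop:bayes} shows that it cannot simply be dropped.
Perhaps another mechanism achieves $O(\log n)$ for patient forecasters, or perhaps $\log T$ is the true cost of their strategizing.

\paragraph{Side information}
Our forecasters learn from past outcomes only.
Private signals or public standings could change the marginal value of accuracy between rounds, and the proof of Theorem~\ref{thm:approx} does not account for this.
It would be useful to know how much can be revealed to forecasters before fast rates are lost.

\end{document}
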